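# Full-Matrix AdaGrad Solves Least Squares with Polylogarithmic Dependence on the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full-matrix AdaGrad and its descendants, such as Shampoo, are used in the belief that they correct ill-conditioning. Yet even for least squares, their known iteration bounds grow polynomially with the condition number or the inverse accuracy. We prove that the dependence is only polylogarithmic, provided the stepsize is lowered slightly during the run. On every $L$-smooth convex quadratic in $d$ variables, full-matrix AdaGrad, projected onto a ball of diameter $D$ with the minimizer well inside it, reaches accuracy $\varepsilon$ in $O(d^4\log^4(dLD^2/\varepsilon))$ iterations. It needs no momentum, restarts or line search. The result extends to one-sided Shampoo, to centered and exponentially averaged accumulators, and to noisy gradients. For objectives within a small relative distance $\tau$ of a quadratic with condition number $\kappa$, the extra cost is proportional to $\tau\sqrt\kappa$. Finally, examples with matrix parameters show that this extra cost, the stepsize decay and the square root are all necessary.

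## 1 Introduction

We study adaptive gradient methods on the least squares problem

$$\min_{x\in\mathcal X}\ f(x):=f^*+\tfrac12\langle x-x^*,A(x-x^*)\rangle, \tag{1}$$

where $x\in\mathbb R^{d\times m}$ and $A$ is an unknown $d\times d$ matrix with $0\preceq A\preceq LI$. The case $m=1$ is ordinary regression, and $m>1$ is a linear layer with $m$ outputs. The set $\mathcal X$ is closed and convex, has diameter at most $D$, and contains every $x$ with $\|x-x^*\|_{\rm op}\le r$. When $A\succ0$ we write $\kappa=L/\lambda_{\min}(A)$.

AdaGrad [8, 13] preconditions each gradient by the inverse square root of the accumulated outer products of past gradients. Its full-matrix form is the model for practical optimizers such as GGT [1] and Shampoo [9]. The sharpest general guarantees come from regret analysis. On (1) with exact gradients, they give full-matrix AdaGrad and one-sided Shampoo an error of order $\operatorname{tr}(A)D^2/K$ after $K$ steps [2, 17]. Momentum improves $1/K$ to $1/K^2$, for diagonal [7] as well as matrix preconditioners [10]. Linear rates are known for scalar AdaGrad, with polynomial dependence on $\kappa$ [18].

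A second line of work asks what the preconditioner has to do with curvature. A common reading is that the accumulator estimates the Hessian. The square root would then only reduce $\kappa$ to $\sqrt\kappa$, and second-order arguments have been made for removing it [11]. In contrast, Dauphin et al. [6] noted that the root mean square of random Hessian-vector products scales like the Hessian itself. Cohen et al. [4] argued heuristically that oscillations allow RMSProp to sense curvature.

Rigorous bounds free of the condition number have relied on decoupling into scalar recursions. Das et al. [5], who raised the problem of quantifying the preconditioning effect, obtain one for Adam without momentum when the Hessian is diagonal. Ma et al. [12] obtain them for a simplified Muon whose dynamics decouple spectrally. To our knowledge, no bound better than polynomial in $\kappa$ was known for full-matrix AdaGrad on a general instance of (1).

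Our aim is to decide whether the full-matrix preconditioner removes ill-conditioning. We obtain three results.

1. **It does on every least squares problem.** With a slowly decaying stepsize, $O(d^4\log^4(d\kappa/\varepsilon))$ iterations bring most iterates within distance $\varepsilon D$ of $x^*$, from any starting point. With noisy gradients, $L$ enters the bound only through a logarithm. The proof never assumes that the steps are stable.
2. **Near a quadratic, the dependence is $\tau\sqrt\kappa$.** If the Hessian stays within a factor $1\pm\tau$ of $A$, with $\tau\le c/d$, the complexity is $\tilde O(d^4+d^{5/2}\tau\sqrt\kappa)$. A matching example shows that the dependence on $\tau\sqrt\kappa$ is tight.
3. **The decay and the square root are both needed.** A constant stepsize can take $\Omega(\varepsilon^{-1/2})$ iterations to reach objective error $\varepsilon$, even when $A=I$. Any other exponent in $[0,1]$ can take a power of $\kappa$.

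These are statements about AdaGrad, and not about the oracle complexity of (1), which conjugate gradients solves in $d$ steps.

Section 2 recalls the method and explains the difficulty. Section 3 gives a general theorem on variable-metric descent, and Section 4 applies it to several accumulators. Section 5 presents the examples, and Section 6 concludes. All proofs are in the Appendix.

**Notation.** We write $\langle x,y\rangle=\operatorname{tr}(x^Ty)$, with norm $\|\cdot\|$, and $\|\cdot\|_{\rm op}$ for the spectral norm. The two norms agree when $m=1$. For $M\succeq0$ let $\|x\|_M^2=\langle x,Mx\rangle$. We abbreviate $\|\cdot\|_{M_k}$ and $\|\cdot\|_{M_k^{-1}}$ by $\|\cdot\|_k$ and $\|\cdot\|_{k*}$. The letters $c$ and $C$ denote positive absolute constants.

## 2 Adaptive gradient methods

All methods in this paper have the following form.

> **Algorithm 1: Variable-metric descent**
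>
> **Input:** $x_0\in\mathcal X$.
>
> For $k=0,1,\dots,K$: observe $G_k=\nabla f(x_k)+\xi_k$, choose a $d\times d$ matrix $M_k\succ0$, and set
> $$x_{k+1}=\operatorname*{argmin}_{x\in\mathcal X}\Big\{\langle G_k,x\rangle+\tfrac12\|x-x_k\|_k^2\Big\}.$$

Full-matrix AdaGrad ($m=1$) and one-sided Shampoo ($m>1$) use

$$V_k=\lambda^2I+\sum_{j\le k}G_jG_j^T,\qquad M_k=V_k^{1/2}/\eta_k, \tag{2}$$

with a stepsize $\eta_k$ and a small damping constant $\lambda>0$. A regret bound controls $\sum_k(f(x_k)-f^*)$, so on its own it cannot give a rate better than $1/K$.

There is a simple reason to hope for more. Exact gradients of (1) satisfy $G_jG_j^T\preceq D^2A^2$. The square root is operator monotone, meaning that $0\preceq U\preceq V$ implies $U^{1/2}\preceq V^{1/2}$ [3]. Hence

$$V_k^{1/2}\preceq\sqrt{k+1}\,DA+\lambda I.$$

The metric is thus dominated by a modest multiple of the Hessian, and flat directions are not slowed down.

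No matching lower bound on $M_k$ is available. A step is unstable whenever $M_k^{-1}A$ has an eigenvalue above $2$, and initially such eigenvalues can be of order $\eta_0L/\lambda$. An unstable component may stay invisible for a long time and then destroy the accuracy reached so far. An eigenvalue very close to $2$ produces an oscillation that hardly decays and hardly changes $V_k$. The question is therefore: *can AdaGrad turn this one-sided bound into fast convergence despite its own instability?*

## 3 Variable-metric descent without stability

We allow a slightly larger class than (1). Call a continuously differentiable $f$ *$\tau$-nearly quadratic* if, for all $x\in\mathcal X$,

$$\nabla f(x)=A(x-x^*)+A^{1/2}\zeta(x)\quad\text{with}\quad\|\zeta(x)\|\le\tau\|x-x^*\|_A. \tag{3}$$

Problem (1) is the case $\tau=0$. Condition (3) holds if $\nabla f(x^*)=0$ and the Hessian lies between $(1-\tau)A$ and $(1+\tau)A$. Integrating (3) along the segment from $x^*$ gives

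$$\tfrac{1-\tau}2\|x-x^*\|_A^2\le f(x)-f^*\le\tfrac{1+\tau}2\|x-x^*\|_A^2. \tag{4}$$

The main theorem holds along each trajectory, with no assumption on the errors $\xi_k$.

**Theorem 1.** *Let $\theta\in(0,1]$ and $\gamma=\theta/(60d)$, and let $f$ be $\tau$-nearly quadratic with $\tau\le\gamma/25$. Suppose that a run of Algorithm 1 satisfies, for some $a,\ell\ge1$ and $b\ge0$,*

$$M_{k+1}\succeq e^{\theta/K}M_k\quad(k<K), \tag{5}$$

$$\|M_k^{-1}G_k\|_{\rm op}\le2r\quad(k\le K), \tag{6}$$

$$M_K\preceq aA+bI,\qquad\log\det(M_0^{-1}M_K)\le d\ell. \tag{7}$$

*Suppose also that $n:=\lfloor\gamma K/(3400d\ell)\rfloor\ge1$. Define $\Lambda=17a+200\gamma^{-2}$ and*

$$N=\frac{50}{\gamma^2}\sum_{k<K}\|\xi_k\|_{k*}^2+4\max_{j\le K}\Big|\sum_{k<j}\langle\xi_k,x_k-x^*\rangle\Big|,$$

$$\mathcal E=11aLD^2e^{-n/\Lambda}+16bD^2+8N.$$

*Then at least $9K/10$ indices $t\le K-2n$ satisfy*

$$f(x_t)-f^*\le\frac{9\mathcal E}{\gamma^2}\qquad\text{and}\qquad f(\bar x_t)-f^*\le\frac{\mathcal E}{n},$$

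*where $\bar x_t=\frac1n\sum_{k=t}^{t+n-1}\frac12(x_k+x_{k+1})$.*

Three comments are in order. First, the usual stability condition $2M_k\succeq A$ is absent. It is replaced by (6), which only bounds the length of a step and which AdaGrad satisfies automatically.

Second, the proof uses the energy $\|x_k-x^*\|_k^2-\frac12\|x_k-x^*\|_A^2$. This form is classical for two-level difference schemes [15], where it is assumed to be positive. Here it may have either sign, but a step dissipates it in both cases. If no eigenvalue is near $2$ and the metric changes little, the dissipation inside a time interval is bounded by a multiple of the dissipation at its two ends. The hole-filling argument of elliptic regularity [16] then makes it exponentially small in the middle.

Third, condition (5) moves each eigenvalue through the neighborhood of $2$ at most once and at a definite speed. This is why most intervals are of the kind just described.

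## 4 Full-matrix scaling and moving averages

We apply Theorem 1 to a family that allows both centering and forgetting.

> **Algorithm 2: Full-matrix scaling**
>
> **Input:** $V_{-1}=\lambda^2I$ and $\hat G_0=0$. In step $k$ of Algorithm 1, set
> $$\delta_k=G_k-\hat G_k,\qquad V_k=\rho V_{k-1}+\delta_k\delta_k^T,$$
> $$M_k=V_k^{1/2}/\eta_k,\qquad\hat G_{k+1}=\hat G_k+\beta_k\delta_k.$$

The parameters are fixed in advance. We require $\beta_k,\rho\in[0,1]$ and, for some $\theta\in(0,1]$,

$$\sum_{k<K}\beta_k^2\le3,\qquad\rho^{K+1}\ge\frac14,\qquad\eta_0\le\frac r2,\qquad0<\eta_{k+1}\le\sqrt\rho\,e^{-\theta/K}\eta_k. \tag{8}$$

These conditions cover several known accumulators.

- The choice $\beta_k=0$, $\rho=1$ is (2).
- The choice $\beta_k=1/(k+1)$ subtracts the mean of the earlier gradients. Centering by a running mean was proposed for diagonal scaling in [7].
- The choice $\rho=1-1/(2K)$ gives an accumulator of RMSProp type. Adding $\beta_k=1/\sqrt K$ gives one of AdaBelief type [19].

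Throughout this section we assume (8) and write

$$\chi=\frac D{\eta_K},\qquad\ell=\log\Big(\chi+\frac{16\chi\sqrt K(LD+\sigma)}\lambda\Big), \tag{9}$$

where $\sigma$ is the noise level, so that $\sigma=0$ for exact gradients.

### Exact gradients

**Corollary 2.** *Run Algorithm 2 on (1) with exact gradients. If*

$$K\ge C\chi^2d^4\ell^4/\theta^3, \tag{10}$$

*then at least $9K/10$ of the iterates satisfy*

$$f(x_t)-f^*\le C\chi d^2\lambda D/\theta^2.$$

The method therefore converges down to the level of its damping constant, and lowering that constant costs only logarithms.

For example, let $m=1$ and $\|x_0-x^*\|\le R$, and let $\mathcal X$ be the ball of radius $2R$ about $x_0$. Use (2) with $\eta_k=\frac R2e^{-k/K}$, so that $\theta=1$ and $\chi=8e$. For $\varepsilon\le LR^2/2$, the choice $\lambda=c\varepsilon/(d^2R)$ gives error $\varepsilon$ with

$$K=O\big(d^4\log^4(dLR^2/\varepsilon)\big).$$

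If $A\succ0$, distance $\varepsilon R$ to $x^*$ is reached with $K=O(d^4\log^4(d\kappa/\varepsilon))$. A total stepsize decay of one percent gives the same bounds with larger constants.

**Remark.** Some polynomial factor in $d$ is unavoidable, since no deterministic first-order method beats the order $LR^2/K^2$ on quadratics while $K\le cd$ [14].

### Stochastic gradients

**Corollary 3.** *Run Algorithm 2 on (1). Suppose that, given the past, $\xi_k$ has mean zero and $\mathbb E\|\xi_k\|^2\le\sigma^2$. If (10) holds, then with probability at least $9/10$, at least $9K/10$ indices $t\le K-2n$ satisfy*

$$f(\bar x_t)-f^*\le\frac{C\chi d^2\ell D}\theta\Big(\frac\lambda K+\frac{d^2\sigma^2}{\theta^2\lambda}\Big).$$

A uniformly drawn $t\le K-2n$ thus succeeds with probability at least $4/5$. For constant $\chi$ and $\theta$, the choice $\lambda=d\sigma\sqrt K$ gives error $O(d^3\ell\sigma D/\sqrt K)$ with $\ell=O(\log(2+LD/\sigma))$.

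This noise term has a larger dimension factor than the regret bounds. In exchange, their deterministic term of order $1/K$ or $1/K^2$ has disappeared.

### Nearly quadratic objectives

When $\tau>0$, early gradients leak into flat directions and remain in the accumulator. The next result measures the cost.

**Corollary 4.** *Let $f$ be $\tau$-nearly quadratic with $A\succ0$ and $\tau\le\theta/(1500d)$. Use (2) with exact gradients and $\lambda\le LD$. The conclusion of Corollary 2 holds whenever*

$$K\ge C\chi^2\Big(\frac{d^4\ell^4}{\theta^3}+\frac{d^{5/2}\ell^2\,\tau\sqrt\kappa}\theta\Big).$$

On this class, AdaGrad attains the $\sqrt\kappa$ dependence of accelerated methods without momentum.

## 5 Examples

The following examples show that the hypotheses above cannot simply be dropped. They use (2) with exact gradients and $x^*=0$, and they have matrix parameters.

**Proposition 5.**

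*(a) Constant stepsize. For every $K\ge1$ and $\lambda\in(0,1/10]$, there is an instance of (1) with $d=m=2$, $A=I$, $r=2$ and $D=22$ on which the stepsize $\eta_k\equiv1$ gives*

$$f(x_k)-f^*\ge\frac1{250K^2}\qquad\text{for all }k\le K.$$

*(b) Other exponents. Replace $V_k^{1/2}$ by $V_k^q$ with $q\in[0,1]$. For every $\kappa\ge1$, there is an instance of (1) with $d=m=3$, $r=1$ and $D=6$ with the following property. For all $\lambda,\eta>0$ and all stepsizes in $[\eta/3,\eta]$, reaching $\|x_K\|_{\rm op}\le1/2$ requires $K\ge\kappa^{|1-2q|/4}/5$.*

*(c) Nearly quadratic objectives. For every $\kappa\ge1$, $\tau\in(0,1/3]$ and $\eta_0\in(0,1/4]$, there is a $\tau$-nearly quadratic instance with $d=m=2$, $r=1$ and $D=4$ with the following property. For all $\lambda\le1$ and all nonincreasing stepsizes starting at $\eta_0$, reaching $\|x_K\|_{\rm op}\le1/2$ requires $K\ge\eta_0\tau\sqrt\kappa/16$.*

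Part (a) and Corollary 2 show that a slight decay changes the worst-case complexity of the iterates from polynomial to polylogarithmic, even without noise. Part (b) shows that, for these schedules, the square root is the only exponent in $[0,1]$ that removes ill-conditioning. Part (c) matches the dependence on $\tau$ and $\kappa$ in Corollary 4, up to logarithms.

## 6 Conclusion

Full-matrix AdaGrad with a slowly decaying stepsize solves least squares in a number of iterations that is polynomial in the dimension and polylogarithmic in the condition number and the accuracy. The square root keeps the metric below a multiple of the Hessian, and an indefinite energy takes the place of the missing lower bound.

Several questions remain. We do not expect the power $d^4$ to be sharp. The analysis uses the projection to bound the iterates, and it requires a minimizer in the interior of $\mathcal X$. The examples have $m\ge2$, so we have not shown that decay is necessary for vector parameters.

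## Appendix

We translate so that $x^*=0$ and $f^*=0$. Then $\|x\|\le D$ on $\mathcal X$.

### Proof of the Theorem

Write $G_k=Ax_k+A^{1/2}\zeta_k+\xi_k$, and define

$$s_k=x_{k+1}-x_k,\qquad y_k=\tfrac12(x_k+x_{k+1}),\qquad\nu_k=-G_k-M_ks_k.$$

The optimality condition for $x_{k+1}$ is

$$\langle\nu_k,x_{k+1}-z\rangle\ge0\qquad\text{for all }z\in\mathcal X. \tag{11}$$

We track the quantities

$$H_k=\|x_k\|_k^2,\qquad e_k=\tfrac12\|x_k\|_A^2,\qquad W_k=H_k-e_k,$$

$$Q_k=\|y_k\|_A^2+\|\nu_k\|_{k*}^2+\|\xi_k\|_{k*}^2,\qquad\omega_k=\log\det(M_k^{-1}M_{k+1})\ge0.$$

Let $B_k=A^{1/2}M_k^{-1}A^{1/2}$. Call the index $k$ *separated* if every eigenvalue $\mu$ of $B_k$ satisfies $|2-\mu|\ge\gamma\mu$. We begin with two lemmas, both under the hypotheses of Theorem 1.

**Lemma 6.** *If $k$ is separated, then*

$$\|x_k\|_A\le\frac{3\sqrt{Q_k}}\gamma,\qquad|e_{k+1}-e_k|\le\frac{7Q_k}\gamma,\qquad H_k\le\Big(2a+\frac{25}{\gamma^2}\Big)Q_k+2bD^2. \tag{12}$$

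*If moreover $k<K$, then*

$$W_{k+1}-W_k\le-\frac{Q_k}2+\frac{50}{\gamma^2}\|\xi_k\|_{k*}^2-2\langle\xi_k,x_k\rangle+\omega_kH_{k+1}. \tag{13}$$

*Proof.* We drop the index $k$ from vectors and matrices. Let $F=A^{1/2}M^{-1/2}$, so that $FF^T=B$. From $2y=2x-M^{-1}(G+\nu)$ we get

$$(2I-B)A^{1/2}x=2A^{1/2}y+B\zeta+FM^{-1/2}(\xi+\nu).$$

Separation implies $|2-\mu|\ge\gamma\max\{1,\mu\}$ for every eigenvalue. Hence $(2I-B)^{-1}$, $(2I-B)^{-1}B$ and $(2I-B)^{-1}F$ all have spectral norm at most $1/\gamma$. It follows that

$$\gamma\|x\|_A\le2\|y\|_A+\|\xi\|_{k*}+\|\nu\|_{k*}+\tau\|x\|_A\le\sqrt{6Q}+\tau\|x\|_A.$$

Since $\tau\le\gamma/25$, this proves the first bound in (12).

Next, $s=2(y-x)$ and $\gamma\le1/60$ give $\|s\|_A\le7\sqrt Q/\gamma$. The second bound follows because $e_{k+1}-e_k=\langle As,y\rangle$.

Taking $z=x_k$ in (11) gives $\langle\nu,s\rangle\ge0$, and so

$$\|s\|_k^2\le-\langle G,s\rangle\le(1+\tau)\|x\|_A\|s\|_A+\|\xi\|_{k*}\|s\|_k.$$

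Therefore

$$\|s\|_k^2\le2(1+\tau)\|x\|_A\|s\|_A+\|\xi\|_{k*}^2\le49Q/\gamma^2. \tag{14}$$

Since $x=y-s/2$, we have $H_k\le2\|y\|_k^2+\frac12\|s\|_k^2$. The third bound now follows from $M_k\preceq aA+bI$ and (14).

For (13), we use $\|x_{k+1}\|_k^2-\|x_k\|_k^2=2\langle Ms,y\rangle$ and $2Ax+As=2Ay$. These give the identity

$$\begin{aligned}W_{k+1}-W_k={}&-2\|y\|_A^2-2\langle\nu,y\rangle-2\langle\zeta,A^{1/2}y\rangle-2\langle\xi,y\rangle\\&+\langle x_{k+1},(M_{k+1}-M_k)x_{k+1}\rangle.\end{aligned}$$

We bound its terms in order. By (6), the point $z=-\frac12M^{-1}G$ lies in $\mathcal X$. Since $y=x_{k+1}-z+\frac12M^{-1}\nu$, inequality (11) yields $2\langle\nu,y\rangle\ge\|\nu\|_{k*}^2$. So the first two terms sum to at most $-Q+\|\xi\|_{k*}^2$.

The third term is at most $2\tau\|x\|_A\|y\|_A\le6\tau Q/\gamma\le Q/4$. By (14), the fourth term is

$$-2\langle\xi,x\rangle-\langle\xi,s\rangle\le-2\langle\xi,x\rangle+Q/4+49\gamma^{-2}\|\xi\|_{k*}^2.$$

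Finally, all eigenvalues of $M_k^{-1}M_{k+1}$ are at least $1$, so the largest is at most their product $e^{\omega_k}$. Thus

$$M_{k+1}-M_k\preceq(1-e^{-\omega_k})M_{k+1}\preceq\omega_kM_{k+1},$$

and the last term is at most $\omega_kH_{k+1}$. ∎

Call an integer interval $[i,j]\subseteq[0,K]$ *quiet* if all its indices are separated and $\sum_{k=i}^{j-1}\omega_k\le\gamma/56$. Subintervals of a quiet interval are quiet.

**Lemma 7.** *If $[i,j]$ is quiet, then $\sum_{k=i}^{j-1}Q_k\le8H_i+4e_j+8N$.*

*Proof.* Let $S=\sum_{k=i}^{j-1}Q_k$, $\bar H=\max_{i\le l\le j}H_l$ and $\omega=\gamma/56$. Summing (13) gives, for $i\le l\le j$,

$$W_l+\tfrac12\sum_{k=i}^{l-1}Q_k\le W_i+N+\omega\bar H. \tag{15}$$

By (12), $e_l\le e_i+7S/\gamma$. Adding this to (15) gives

$$H_l\le H_i+N+\omega\bar H+7S/\gamma.$$

Maximizing over $l$, we find $\bar H\le2(H_i+N+7S/\gamma)$, and hence $\omega\bar H\le H_i+N+S/4$.

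Now take $l=j$ in (15), and use $W_i\le H_i$ and $-W_j\le e_j$. The result is $S/2\le2H_i+e_j+2N+S/4$, which is the claim. ∎

*Proof of Theorem 1.* For $t\in\{0,\dots,K-1\}$ let $I_t=[t-n,t+2n]$.

*Step 1: most intervals are quiet.* An interval $I_t$ can fail to be quiet in three ways.

- It is not contained in $[0,K]$. This excludes at most $3n$ values of $t$.
- Its sum of the $\omega_k$ exceeds $\gamma/56$. Each $\omega_k$ appears in at most $3n$ of these sums, and $\sum_k\omega_k\le d\ell$. This excludes at most $168nd\ell/\gamma$ values.
- It contains an index that is not separated.

To count the third kind, note that (5) gives $B_{k+1}\preceq e^{-\theta/K}B_k$. Each ordered eigenvalue therefore shrinks by at least this factor per step. Separation fails only when an eigenvalue lies in $(\frac2{1+\gamma},\frac2{1-\gamma})$, and $\log\frac{1+\gamma}{1-\gamma}\le3\gamma$. So a given ordered eigenvalue lies in this range during a single interval of length at most $3\gamma K/\theta$. The third kind thus excludes at most

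$$d(3\gamma K/\theta+3n+1)\le K/20+4dn$$

values. In total, at most $K/20+170nd\ell/\gamma\le K/10$ values of $t$ are excluded.

*Step 2: the middle of a quiet interval is accurate.* Suppose that $I_t$ is quiet. Let $E=16bD^2+8N$, and for $1\le p\le n$ let

$$T_p=\sum_{k=t-n+p}^{t+2n-p}Q_k.$$

Apply Lemma 7 to $I_t$ with the crude bounds $H_i\le(aL+b)D^2$ and $e_j\le LD^2/2$. This gives $T_1\le10aLD^2+E$.

For $p<n$, apply Lemma 7 to $[i,j]=[t-n+p,\,t+2n-p]$, this time bounding $H_i$ and $e_j$ by (12). This gives

$$T_{p+1}\le(\Lambda-1)(Q_i+Q_j)+E=(\Lambda-1)(T_p-T_{p+1})+E.$$

Equivalently, $T_{p+1}-E\le(1-1/\Lambda)(T_p-E)$. Since $\Lambda\ge200$, iterating yields

$$\sum_{k=t}^{t+n}Q_k=T_n\le E+10aLD^2(1-1/\Lambda)^{n-1}\le\mathcal E.$$

By (4) and (12), $f(x_t)\le\|x_t\|_A^2\le9\mathcal E/\gamma^2$. By (4) and the convexity of $\|\cdot\|_A^2$,

$$f(\bar x_t)\le\frac1n\sum_{k=t}^{t+n-1}\|y_k\|_A^2\le\frac{\mathcal E}n.\qquad∎$$

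### Proof of the Corollaries

We first check the conditions common to all three corollaries. Since $V_{k+1}\succeq\rho V_k$, operator monotonicity and (8) give (5).

For (6), note that $G_k=\delta_k+\sum_{j<k}\beta_j\delta_j$ and $\sum_{j\le k}\delta_j\delta_j^T\preceq4V_k$. By Cauchy–Schwarz, every $w\in\mathbb R^d$ satisfies

$$\|G_k^Tw\|^2\le4\sum_{j\le k}\|\delta_j^Tw\|^2\le16\,w^TV_kw.$$

Hence $\|M_k^{-1}G_k\|_{\rm op}\le4\eta_k\le2r$.

Finally, $\eta_0\le r/2\le D/4$. It follows that $\chi\ge4$, $\ell\ge1$, and

$$M_k\succeq M_0\succeq\frac{\lambda}{2\eta_0}I\succeq\frac\lambda DI. \tag{16}$$

*Proof of Corollaries 2 and 3.* By induction, $\hat G_k=A\hat x_k+\hat\xi_k$. Here $\hat x_k$ is a convex combination of $0,x_0,\dots,x_{k-1}$, and $\hat\xi_k$ is the same combination of $0,\xi_0,\dots,\xi_{k-1}$. In particular $\|x_k-\hat x_k\|\le D$, so

$$\delta_k\delta_k^T\preceq2D^2A^2+2\|\xi_k-\hat\xi_k\|^2I.$$

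Let $Y=2\sum_{k\le K}\|\xi_k-\hat\xi_k\|^2$. Then $V_K\preceq4KD^2A^2+(\lambda^2+Y)I$. Since $\xi_k$ and $\hat\xi_k$ are uncorrelated, $\mathbb EY\le8K\sigma^2$. By (16) and Doob's $L^2$ inequality,

$$\mathbb EN\le\bar N:=50\gamma^{-2}KD\sigma^2/\lambda+8\sigma D\sqrt K.$$

By Markov's inequality, the bounds $Y\le256K\sigma^2$ and $N\le32\bar N$ hold together with probability at least $15/16$. They hold surely when $\sigma=0$.

On this event, operator monotonicity gives $M_K\preceq aA+bI$ with

$$a=2\chi\sqrt K,\qquad b=(\lambda+16\sigma\sqrt K)/\eta_K.$$

Together with (16), this bounds every eigenvalue of $M_0^{-1}M_K$ by $e^\ell$. So (7) holds.

Under (10), we have $n\ge c\theta K/(d^2\ell)$ and $\Lambda\le C(\chi\sqrt K+d^2/\theta^2)$. If the constant in (10) is large enough, then $n/\Lambda\ge\ell$. By (9), this gives $11aLD^2e^{-n/\Lambda}\le2\lambda D$. Using $2\sigma\sqrt K\le\lambda+K\sigma^2/\lambda$, we conclude that

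$$\mathcal E\le C\chi D\Big(\lambda+\frac{d^2K\sigma^2}{\theta^2\lambda}\Big).$$

The first conclusion of Theorem 1 with $\sigma=0$ is Corollary 2. The second is Corollary 3. ∎

*Proof of Corollary 4.* Let $\Sigma=\sum_{k\le K}\|x_k\|_A^2$. We bound it by the regret argument of [8]. Taking $z=0$ in (11) gives

$$2\langle G_k,x_k\rangle\le\|x_k\|_k^2-\|x_{k+1}\|_k^2+\|G_k\|_{k*}^2.$$

Concavity of $V\mapsto\operatorname{tr}V^{1/2}$ gives $\|G_k\|_{k*}^2\le2\eta_0(\operatorname{tr}V_k^{1/2}-\operatorname{tr}V_{k-1}^{1/2})$. Also $\|x_k\|_k^2-\|x_k\|_{k-1}^2\le D^2\operatorname{tr}(M_k-M_{k-1})$.

By (3), $\langle G_k,x_k\rangle\ge\frac12\|x_k\|_A^2$ and $\|G_k\|^2\le4L\|x_k\|_A^2$. Summing over $k$, we obtain

$$\frac\Sigma2\le\Big(\frac{D^2}{2\eta_K}+\eta_0\Big)\operatorname{tr}V_K^{1/2}\le\chi D\sqrt{d\operatorname{tr}V_K}\le\chi D\big(d\lambda+2\sqrt{dL\Sigma}\big).$$

Since $\lambda\le LD$ and $\chi\ge4$, it follows that $\Sigma\le17\chi^2dLD^2$.

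Again by (3), $G_kG_k^T\preceq2D^2A^2+2\tau^2\|x_k\|_A^2A$. As $LA\preceq\kappa A^2$,

$$V_K\preceq\lambda^2I+D^2\big(4K+34\tau^2\chi^2d\kappa\big)A^2.$$

So the first part of (7) holds with $a=2\chi\sqrt K+6\chi^2\tau\sqrt{d\kappa}$ and $b=\lambda/\eta_K$. The second part follows from (16) and $\|G_k\|\le2LD$.

The assumed bound on $K$ gives $n/\Lambda\ge2\ell$, and in particular $a\le K$. Hence

$$11aLD^2e^{-n/\Lambda}\le\lambda^2/L\le\lambda D.$$

Thus $\mathcal E\le C\chi\lambda D$, and Theorem 1 completes the proof. ∎

### Proof of Proposition 5

In each example we exhibit diagonal iterates that satisfy (11). They are the actual iterates because each subproblem has a unique solution.

*(a)* Put $\alpha=1/(10K)$ and

$$v_0=\sqrt{100-\lambda^2},\qquad w_0=\sqrt{\tfrac14-\lambda^2},\qquad u=\frac{w_0+\alpha}6,\qquad v_1=\frac{9v_0-u}{10}.$$

Then $w_0\in[0.48,0.5]$ and $v_1\in[8.98,9]$. Let $x_0=\operatorname{diag}(v_0,w_0)$ and

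$$\mathcal X=\{x:\|x\|\le11,\ x_{11}-3x_{22}\le v_1-3\alpha\}.$$

Since $v_1-3\alpha\ge8.68$, this set contains $x_0$ and the spectral ball of radius $2$.

We have $M_0=\operatorname{diag}(10,\frac12)$. The point $x_1=\operatorname{diag}(v_1,\alpha)$ lies on the bounding hyperplane and gives $\nu_0=u\operatorname{diag}(1,-3)$. So it satisfies (11).

From then on, the unconstrained steps $x_k=\operatorname{diag}(v_k,w_k)$ satisfy $|w_k|\le\alpha$. For $k\ge2$ they also satisfy

$$0\le v_k\le v_1-v_1/\sqrt{181}\le v_1-0.6.$$

They are therefore feasible, and they are the iterates. For $1\le k<K$,

$$|w_{k+1}|\ge\big((\tfrac14+k\alpha^2)^{-1/2}-1\big)|w_k|\ge(1-4k\alpha^2)|w_k|.$$

Hence $|w_k|\ge(1-2K^2\alpha^2)\alpha=0.98\alpha$ for all $k\le K$, and $f(x_k)\ge w_k^2/2\ge1/(250K^2)$.

*(b)* Take $A=\operatorname{diag}(1,\kappa^{-1/2},\kappa^{-1})$, $\mathcal X=[-1,1]^{3\times3}$ and $x_0=I$. Consider the diagonal entry $w_k$ belonging to an eigenvalue $\mu$ of $A$. It is multiplied by $1-h_k$ and clipped to $[-1,1]$, where

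$$h_k=\eta_k\mu\Big(\lambda^2+\mu^2\sum_{j\le k}w_j^2\Big)^{-q}.$$

Let $\psi(\mu)=\mu(\lambda^2+\mu^2)^{-q}$. For $k<K$ we have $\eta\psi(\mu)/(3K)\le h_k\le\eta\psi(\mu)$.

Reaching $|w_K|\le1/2$ requires some $h_k<2$, and it also requires $\sum_{k<K}h_k\ge1/2$. Hence all three eigenvalues satisfy

$$1/(2K)\le\eta\psi(\mu)<6K.$$

If $\lambda\le\kappa^{-1/2}$, the first two values of $\psi$ differ by a factor of at least $\frac12\kappa^{|1-2q|/2}$. Otherwise the last two differ by a factor of at least $\frac12\kappa^{1/2}$. In both cases $24K^2\ge\kappa^{|1-2q|/2}$.

*(c)* Take $A=\operatorname{diag}(1,\kappa^{-1})$, $\mathcal X=[-1,1]^{2\times2}$, $x_0=I$ and

$$f(x)=\tfrac12\|x\|_A^2+\tau\kappa^{-1/2}\phi(x_{11})\,x_{22},\qquad\phi(v)=\max\{v-1+\eta_0/2,\,0\}^2.$$

Then $\zeta(x)=\tau\operatorname{diag}\big(\phi'(x_{11})\kappa^{-1/2}x_{22},\ \phi(x_{11})\big)$. Condition (3) holds because $|\phi'(v)|\le1$ and $\phi(v)\le|v|$ on $[-1,1]$.

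Write $x_k=\operatorname{diag}(v_k,w_k)$. The diagonal entries of $G_0$ are at least $1$ and $\tau\eta_0^2/(4\sqrt\kappa)$, respectively. So the first step gives $3/4\le v_1\le1-\eta_0/\sqrt2$ and $3/4\le w_1\le1$.

Afterwards $v_k$ decreases and stays nonnegative, so the term containing $\phi$ never acts again. Each later step changes $w_k$ by at most

$$\eta_0\kappa^{-1}\cdot\frac{4\sqrt\kappa}{\tau\eta_0^2}=\frac4{\eta_0\tau\sqrt\kappa}.$$

Reaching $w_K\le1/2$ therefore takes at least $\eta_0\tau\sqrt\kappa/16$ steps. ∎
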